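# Near-Optimal Confidence Intervals for Adaptive Multistage Sampling and Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network measurement system samples and aggregates its records many times before they are queried. Under a memory limit it also chooses its sampling rates from the data. Cohen, Duffield, Lund and Thorup gave confidence intervals for a fixed tree of independent sampling operations whose largest threshold is known beforehand. They left open fixed-size and adaptive sampling, and useful bounds for uniform sampling of aggregated records.

We treat every pipeline that adds nonnegative weights and samples them, with fresh randomness, by independent, negatively correlated or order sampling. The traffic, rates, topology and stopping time may all depend on earlier outcomes. From the surviving records we build a random *reconstruction* of the traffic, and we prove that its moment generating function yields a supermartingale. This gives confidence limits that hold at all times. The lower limit needs no bound on weights or sampling probabilities. The upper limit needs only the largest threshold that actually occurred.

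The limits are nearly optimal at every outcome, among rules that see the same information and are valid for all these pipelines. Once the confidence exponent $\ln(1/\varepsilon)$ of such a rule is increased by a factor arbitrarily close to one, an iterated logarithm and lower-order terms, it cannot improve our upper limit, and can improve our lower limit only by a resolution term. The iterated logarithm is necessary. A closed form, optimal in length up to a further factor of four, needs one extra counter per record.

**Keywords:** Network Measurement, Adaptive Sampling, Aggregation, Confidence Sequences

## 1. INTRODUCTION

### 1.1 Motivation

Traffic measurements pass through routers, collectors and archives. Each may discard some records, scale up the rest, and add together records with a common key. The final estimate $X$ of a traffic volume $\bar X$ is useful only if its error can be bounded from what reaches the end of this pipeline.

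Cohen, Duffield, Lund and Thorup [1] showed that, on a fixed tree of independent sampling operations, the error obeys Poisson-type Chernoff bounds. The scale of the bounds is the largest value $\tau$ that a weight divided by its sampling probability can take when that probability is below one. The depth of the tree plays no role.

Three difficulties remain. First, devices with fixed memory set their thresholds from the data, so $\tau$ is not known in advance. Second, when aggregated records are sampled uniformly, $\tau$ may far exceed any weight that occurs. These are the two open problems of [1]. Third, the intervals have width of order $\sqrt{\tau X}$ even when most of $X$ was counted exactly.

Empirical Bernstein bounds for martingales might seem to remove all three. They use the sum of the squared increments of the error, however, and every discarded record contributes an increment. The collector sees neither those records nor the queries to which they belonged. We need a bound that uses only the survivors.

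### 1.2 Contribution and Outline

Our method is to undo the pipeline at random. A record that survived with probability $p$ is replaced by a geometric number, with mean $1/p$, of independent reconstructions of the record that was sampled. An aggregate is replaced by the sum of the reconstructions of its parts. The result is a random variable $Z$ whose law the collector knows. Its mean is $X$, and its variance $V$ is the classical multistage variance estimate.

(i) Section 2 defines the permitted sampling stages and the reconstruction.

(ii) Section 3 shows that $e^{\theta\bar X}/\mathsf E e^{\theta Z}$ is a supermartingale as long as $\theta T<1$, where $T$ is the largest threshold so far. This holds for any adaptive sequence of those stages and of aggregations. The main theorem of [1] follows. So do confidence limits which, in closed form, are essentially
$$X-\sqrt{2uV}\ \le\ \bar X\ \le\ X+\sqrt{2uV}+uT,$$
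where $u$ is $\ln(1/\varepsilon)$ plus an iterated logarithm. Theorem 3 gives the exact statement.

(iii) Section 4 applies the limits to priority sampling and VarOpt with aggregation, adaptive NetFlow, and adaptive Sample and Hold.

(iv) Section 5 proves a converse. No rule that is valid for all pipelines, and that sees only the survivors and $T$, can beat the tails of $Z$. Our limits nearly attain this barrier at every outcome, however heavy-tailed the weights.

Section 6 concludes, and Section 7 contains the deferred proofs.

### 1.3 Sampling Under Resource Limits

The following schemes motivate the model.

(i) *Priority sampling* [8] divides each weight by an independent uniform number and keeps the $k$ records with the largest ratios.

(ii) *VarOpt* [4] keeps exactly $k$ records and preserves their total weight. It can be interleaved with aggregation by key [3]. *Unbiased Space Saving* [20] is a related method for streams.

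(iii) *Adaptive NetFlow* [10] and *adaptive Sample and Hold* [13, 2] lower the packet sampling rate whenever the flow cache overflows.

(iv) *Uniform sampling of flow records* occurs by design, and also models independent loss during export.

### 1.4 Related Work

Thorup [19] and Cohen and Kaplan [5] derived confidence intervals from a single priority or bottom-$k$ sample. Chernoff bounds for VarOpt on aggregated data appear in [4]. For adaptive sampling combined with aggregation, earlier work concentrates on unbiasedness, variance and normal approximation [2, 3, 9, 20]. Ting [21] proved unbiasedness for thresholds chosen by stopping rules; our order stages are of this kind. The recursion for $V$ is standard in survey sampling [18], and variance was propagated through measurement systems in [7].

Several tools are borrowed. Limits valid at all times, obtained from a geometric grid of exponential supermartingales, go back to Darling and Robbins [6]; we use the grid of Howard et al. [15]. Our closed form has the shape of the empirical Bernstein bounds of [11, 15], which require all increments to be observed. The product expansion for negatively correlated selections is due to Panconesi and Srinivasan [17]. The reverse Chernoff bounds of Section 7.3 use the usual change of measure, in the manner of Jain and Pruitt [16].

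For one stage, the reconstruction is the negative binomial law of inverse sampling [14]. With small sampling probabilities it resembles Gaffke's statistic [12], whose validity for independent observations was proved by Vlassis and Thomas [22]. We are not aware of an earlier version for nested, adaptive sampling and aggregation, or of an optimality result of the kind in Section 5.

## 2. ADAPTIVE SAMPLING STAGES

### 2.1 Terminology

Fix a query, that is, a subset of the traffic whose volume is wanted. The **weight** $X_r\ge0$ of a record $r$ is its contribution to the estimate. It is zero for records outside the query. A record is one of the following:

- an **input**, with a given weight $w\geq 0$;
- an **aggregate** of earlier records, which it replaces and whose weights it adds;
- a **survivor** of sampling with probability $p\in(0,1]$, whose weight is the earlier weight divided by $p$.

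The **history** of a record is the finite expression that lists these operations, with their input weights and probabilities. It says nothing about discarded records.

We allow two kinds of **stage** on a finite set $R$ of records.

In a **selection stage**, probabilities $p_r\in(0,1]$ are fixed first. Record $r$ is kept with probability $p_r$, and for every $S\subset R$,
$$\Pr[\text{all of }S\text{ kept}]\le\prod_{r\in S}p_r,\qquad \Pr[\text{all of }S\text{ discarded}]\le\prod_{r\in S}(1-p_r).\tag{1}$$

In an **order stage**, continuous nonincreasing functions $p_r:[0,\infty)\to(0,1]$ with $p_r(0)=1$ are fixed first. Independent uniform variables $\alpha_r\in(0,1)$ are drawn, and $r$ is *alive* at level $z$ if $\alpha_r<p_r(z)$. The stage ends at a finite level $\zeta$, which is a stopping time for the process of alive sets. Records alive at $\zeta$ are kept, and we put $p_r=p_r(\zeta)$ for all $r\in R$.

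For either kind, the **threshold** of the stage is
$$\max\{X_r/p_r:\ r\in R,\ p_r<1\},\tag{2}$$
or zero if the set is empty. Discarded records count in this maximum. It is the realized counterpart of the generalized threshold of [1].

### 2.2 Examples

(i) Independent sampling with any positive probabilities is a selection stage. This includes uniform sampling and every operation of [1].

(ii) VarOpt, as implemented in [4], satisfies (1). So does the replacement step of Unbiased Space Saving, which keeps exactly one of two records.

(iii) Priority sampling is the order stage with $p_r(z)=\min\{1,y_r/z\}$, stopped when at most $k$ records are alive. Here $y_r\ge X_r$ is the positive total size of the record. Its threshold is at most $\zeta$.

### 2.3 Reconstruction

To each history we attach a random variable $Z$, its **reconstruction**, together with a number $V$ and a function $m$. In the last row of the table, $Z,X,V,m$ refer to the record before sampling, and $G$ is independent with $\Pr[G=n]=p(1-p)^{n-1}$ for $n\ge1$.

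| record | reconstruction | weight | variance | $m(\theta)$ |
|---|---|---|---|---|
| input | $w$ | $w$ | $0$ | $e^{-\theta w}$ |
| aggregate | sum of independent $Z_r$ | $\sum X_r$ | $\sum V_r$ | $\prod m_r(\theta)$ |
| survivor | sum of $G$ independent copies of $Z$ | $\dfrac Xp$ | $\dfrac Vp+\dfrac{(1-p)X^2}{p^2}$ | $1-\dfrac{1-m(\theta)}p$ |

By induction, $Z$ has mean $X$ and variance $V$. Lemma 1 below shows that $m(\theta)=1/\mathsf Ee^{\theta Z}$ in the range we use. The collector therefore needs no simulation and no stored histories. Each record simply carries $V$, or the values of $m$ on a grid.

If only records with the same key are aggregated, these counters serve every query defined by a set of keys.

## 3. ANALYSIS OF ADAPTIVE PIPELINES

### 3.1 Pipelines

A **pipeline** starts with no records and performs steps $t=1,2,\dots$, adapted to a filtration $(\mathcal F_t)$. Each step is an input, an aggregation or a stage. The type and parameters of step $t+1$ may be any function of $\mathcal F_t$, and the requirements of Section 2.1 hold conditionally on $\mathcal F_t$. In particular, the probabilities may depend on traffic outside the query.

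Let $\bar X_t$ be the total weight of the inputs so far. Fix a resolution $\sigma>0$, such as one byte. Let $T_t$ be any nondecreasing adapted process, with $T_0=\sigma$, that is at least the threshold of every stage so far. One running maximum, taken over all traffic and forwarded with the records, will do.

The **summary** at time $t$ consists of $T_t$ and the histories of the records then present. Write $Z_t,X_t,V_t$ for the quantities attached to the aggregate of those records, and put
$$\Lambda_t(\theta)=\ln\mathsf Ee^{\theta Z_t}.$$
This expectation is over the reconstruction alone, with the summary held fixed. We often omit $t$.

### 3.2 Estimation Error Bounds

The next two theorems are proved in Section 7.

**THEOREM 1.** *In any pipeline and for any real $\theta$, $\Lambda_t(\theta)$ is finite when $\theta T_t<1$. The process*
$$M_t(\theta)=\begin{cases}\exp\big(\theta\bar X_t-\Lambda_t(\theta)\big),&\theta T_t<1,\\ 0,&\text{otherwise},\end{cases}$$
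*is a nonnegative supermartingale with $M_0(\theta)\le1$.*

For $\theta<0$ the condition on $T_t$ is vacuous.

**THEOREM 2.** *Every summary satisfies $V\le TX$ and*
$$\Lambda(\theta)\le\theta X+\tfrac12\theta^2V\qquad(\theta\le0),\tag{3}$$
$$\theta X+\tfrac12\theta^2V\le\Lambda(\theta)\le\theta X+\frac{\theta^2V}{2(1-\theta T)}\qquad(0\le\theta<1/T),\tag{4}$$
$$\Lambda(\theta)\le-(X/T)\ln(1-\theta T)\qquad(\theta<1/T).\tag{5}$$

Suppose that all thresholds are bounded by a constant $\tau$, and take $T=\sigma=\tau$. Putting $\theta=(1-e^s)/\tau$ in (5) gives
$$\exp\big(sX_t/\tau-(e^s-1)\bar X_t/\tau\big)\le M_t(\theta)\qquad(s\in\mathbb R).\tag{6}$$
When the final volume $\bar X$ is deterministic, Markov's inequality now gives both Chernoff bounds of [1, Theorem 1]. They therefore hold for adaptive pipelines too.

### 3.3 Confidence Intervals from Summaries

Fix $\varepsilon\in(0,1)$ and constants $\eta,\gamma>1$. With $c_\gamma=\sum_{n\ge1}n^{-\gamma}$, define for $j\geq0$
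$$b_j=\sigma\eta^j,\qquad u_j=\ln\big(c_\gamma(j+1)^\gamma/\varepsilon\big).$$
Our confidence limits are
$$X_-=\sup_{j}\big\{-b_j\Lambda(-1/b_j)-u_jb_j\big\},\qquad X_+=\inf_{j:\,b_j>T}\big\{b_j\Lambda(1/b_j)+u_jb_j\big\}.\tag{7}$$
For $\tau\ge\sigma$ put
$$u(\tau)=\ln\frac{c_\gamma}\varepsilon+\gamma\ln\Big(2+\log_\eta\frac{\tau+\sqrt V}{\sigma}\Big).$$

**THEOREM 3.** *In any pipeline,*
$$\Pr[\bar X_t<X_{-,t}\text{ for some }t]\le\varepsilon,\qquad\Pr[\bar X_t>X_{+,t}\text{ for some }t]\le\varepsilon.$$
*Moreover, at every summary,*
$$X-\sqrt{2\eta\,u(\sigma)V}-u(\sigma)\sigma\ \le\ X_-,\qquad X_+\ \le\ X+\sqrt{2\eta\,u(T)V}+\eta\,u(T)T.\tag{8}$$
*The closed forms in (8) are therefore valid limits as well.*

PROOF. If $\bar X_t<X_{-,t}$, then $M_t(-1/b_j)>e^{u_j}$ for some $j$. If $\bar X_t>X_{+,t}$, then $M_t(1/b_j)>e^{u_j}$ for some $j$. By Ville's inequality [23], a nonnegative supermartingale that starts at or below 1 ever exceeds $e^{u_j}$ with probability at most $e^{-u_j}$. These probabilities sum to $\varepsilon$. The bounds (8) are proved in Section 7.3. □

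The guarantee is for a query fixed in advance. A countable family of queries is covered by dividing $\varepsilon$ among them.

### 3.4 Uniform Sampling

Uniform sampling at an interior node needs no separate treatment. Suppose packets of at most $B$ bytes are sampled with probability $1/N$ and aggregated into flow estimates $X_f$. The flow records are then sampled with probability $\pi<1$.

The threshold in [1] must allow for every packet of the largest flow being selected. It is thus $N\max_f\bar X_f/\pi$, where $\bar X_f$ is the true flow size. Here we can use
$$T=\max\{\sigma,\ NB,\ \max_fX_f/\pi\},\qquad V=\sum_{f\text{ kept}}\Big(\frac{V_f}\pi+\frac{(1-\pi)X_f^2}{\pi^2}\Big),$$
where $V_f$ is $N(N-1)$ times the sum of the squared sizes of the sampled packets of $f$. When the largest flows are estimated well, this reduces the threshold by a factor of about $N$. The exporter can compute $\max_fX_f$ before any records are lost. The lower limit does not need it.

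## 4. APPLICATIONS

### 4.1 Priority Sampling with Aggregation

Theorem 3 applies to any arrangement of priority samplers and aggregators, with $T$ the maximum of $\sigma$ and the stopping levels. We can also bound those levels in advance, independently of the number of stages.

**COROLLARY 1.** *Suppose every stage is priority sampling with a budget of at least $k$ records, and the total size of all inputs is at most a constant $W$. For $\tau>W/(k+1)$, the probability that some stage ends above level $\tau$ is at most*
$$e^{-W/\tau}\Big(\frac{eW}{(k+1)\tau}\Big)^{k+1}.$$

PROOF. Take the query to be all traffic. Stop each stage at level $\tau$ at the latest, and halt the pipeline when this first cuts a stage short. The modified pipeline has thresholds at most $\tau$. If it is halted in this way, at least $k+1$ records of weight at least $\tau$ are present, so $X\ge(k+1)\tau$. For $s>0$, (6) and Ville's inequality bound the probability of this by $\exp((e^s-1)W/\tau-s(k+1))$. Take $e^s=(k+1)\tau/W$. □

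### 4.2 VarOpt with Aggregation

Consider any tree whose leaves hold input records, of total size $W$. Each interior node aggregates its children's records by key. If more than $k$ remain, it reduces them to $k$ by VarOpt. A stream is the case of a path with leaves attached.

**COROLLARY 2.** *Let $\sigma\le W/k$. If $n$ records at the root belong to a query defined by a set of keys, then one can take $T=W/k$, and $V\le n(W/k)^2$. Both limits in (8) lie within*
$$\eta\,(W/k)\big(\sqrt{2un}+u\big)$$
*of $X$, where $u=u(T)$.*

PROOF. Let $W_v$ be the total input below node $v$. VarOpt preserves totals, and its threshold $z$ solves $\sum_r\min\{1,y_r/z\}=k$. Hence $z\le W_v/k$.

We claim that each record leaving $v$ has $V_r\le(W_v/k)^2$. An aggregate takes at most one record from each child $c$, so by induction its variance is at most $\sum_c(W_c/k)^2\le(W_v/k)^2$. A survivor with $p<1$ has $V_r\le X_r^2\le z^2$, by Lemma 2 below. Now apply (8). □

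For a single key, the half-width is $O(uW/k)$ however heavy the key is. A bound using the threshold alone has half-width of order $\sqrt{XW/k}$ for a heavy key.

### 4.3 Adaptive NetFlow and Adaptive Sample and Hold

We count packets, take $\sigma=1$, and regard each counted packet as a separate record. Let $p$ be the current sampling rate. Successive samplings of one record act as a single sampling with the product of the probabilities.

For adaptive NetFlow with independent thinning, lowering the rate is an order stage with $p_r(z)=e^{-z}$. It stops when a cache entry becomes empty. If $c$ packets of the query remain, then
$$X=c/p,\qquad V=c(1-p)/p^2,\qquad T=1/p.$$

In adaptive Sample and Hold, only the first counted packet of each key has been sampled. Apply the same order stage to these first packets until one is discarded. Then test the following packets of that key at the new rate, one at a time, until one survives. Repeat until some key has no packets left. If the query has $n$ cached keys with $c$ counted packets, then
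$$X=c-n+n/p,\qquad V=n(1-p)/p^2,\qquad T=1/p.$$

In both cases Theorem 3 holds with the observed, data-dependent rate.

## 5. EVALUATION

We evaluate the limits by comparing them with every possible competitor. A **rule** assigns limits $A_-,A_+$ to each summary. It may use the complete histories of the survivors. It is **valid at level $\varepsilon$** if, for every pipeline and every almost surely finite stopping time,
$$\Pr[\bar X<A_-]\le\varepsilon\quad\text{and}\quad\Pr[\bar X>A_+]\le\varepsilon.$$
Let $\xi$ be a standard exponential variable, independent of $Z$.

### 5.1 A Barrier for All Rules

**THEOREM 4.** *A rule that is valid at level $\varepsilon$ satisfies, at every summary,*
$$\Pr[Z<A_-]\le\varepsilon,\qquad\Pr[Z+T\xi>A_+]\le\varepsilon.$$

PROOF. We build a pipeline that produces the given summary with probability one. To produce an input, supply it. To produce an aggregate, produce its parts and add them. To produce a survivor with probability $p$, repeatedly produce the earlier record and sample it with probability $p$, until a copy is kept.

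This ends almost surely. No threshold exceeds $T$, so the pipeline may report $T$. By construction, its total input has the law of $Z$. Stopping here proves the first inequality.

For the second, assume $A_+<\infty$. If $Z>A_+$, stop. Otherwise supply $n=\lfloor(A_+-Z)/\delta\rfloor+1$ further inputs of weight $\delta<T$, and sample each independently with probability $\delta/T$. With probability $(1-\delta/T)^n$ all are discarded. The summary is then unchanged, while $\bar X>A_+$. Letting $\delta\to0$ gives
$$\varepsilon\ge\mathsf Ee^{-(A_+-Z)_+/T}=\Pr[Z+T\xi>A_+].\qquad\square$$

In particular, $A_+\ge T\ln(1/\varepsilon)$. Thus no finite upper limit is possible without some information such as $T$.

### 5.2 Optimality at Every Summary

The following theorem, proved in Section 7.3, says that (7) nearly attains the barrier.

**THEOREM 5.** *Fix any summary. Let $X_\pm$ be the limits (7) at level $\varepsilon$, and let $u=u(T)$. If a rule is valid at a level $\varepsilon'$ with*
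$$\ln(1/\varepsilon')\ \ge\ \eta u+4\sqrt{2\eta u+4}+9,$$
*then at this summary*
$$X_+\le A_+,\qquad X_-\ge A_--u\sigma.$$
*The closed-form interval (8) has length at most $4(A_+-A_-)$.*

No normal approximation or regularity of the weights is assumed. For a fixed summary, the required ratio $\ln(1/\varepsilon')/\ln(1/\varepsilon)$ tends to $\eta$ as $\varepsilon\to0$, and $\eta$ can be as close to 1 as we wish. We have not optimized the lower-order constants, which are large for values such as $\varepsilon=0.05$.

### 5.3 The Iterated Logarithm

**THEOREM 6.** *Let $\sigma\le2$. Consider the summary with $T=2$ and $n$ unit inputs that each survived with probability $1/2$, so that $X=V=2n$. Every rule valid at some level $\varepsilon<1$ has*
$$\limsup_{n\to\infty}\frac{A_+-X}{\sqrt{2V\ln\ln V}}\ge1,$$
*and likewise for $X-A_-$. For our limits, both upper limits of the ratio are at most $\sqrt{\eta\gamma}$.*

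PROOF. Sample an endless sequence of unit inputs with probability $1/2$. When the $n$th survivor appears, $\bar X$ is a sum of $n$ independent geometric variables, each with mean 2 and variance 2. If the first claim failed, the law of the iterated logarithm would give $\bar X>A_+$ for some $n$ almost surely. Stopping at the first such $n$ contradicts validity. The lower limit is symmetric. The last claim follows from (8). □

The pipelines in these proofs choose their inputs adaptively. This is not essential for rules whose limits both increase by $w$ when an unsampled record of weight $w$ is added, as ours do. For such rules, fix in advance a large stock of inputs of each weight needed, and pass the unused ones through unsampled. The probability of exhausting the stock tends to zero as it grows. The same conclusions then follow with fixed traffic and an adaptive sampler.

## 6. CONCLUSIONS

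For the pipelines defined here, the reconstruction law nearly determines what can be said about the true volume. Its exponential moments give valid limits, and its tails bound every competing rule. Validity is unaffected by depth, fixed-size sampling, adaptive rates or uniform sampling at interior nodes.

Our optimality results concern rules valid for the whole class. A rule tailored to one known pipeline can do better: VarOpt, for example, reports the grand total exactly. It remains open which natural fixed-budget trees allow the iterated logarithm to be dropped. We have not treated periodic sampling, hash values reused across stages, or the special estimators for the stepped schemes of [2].

## 7. ADAPTIVE SAMPLING BOUNDS: MATHEMATICAL DETAIL

### 7.1 Reconstructions and Their Cumulants

Call a history **$T$-bounded** if every survivor in it with $p<1$ has weight at most $T$. At time $t$, all records present, and their aggregate, are $T_t$-bounded.

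**LEMMA 1.** *For a $T$-bounded history and $\theta<1/T$,*
$$m(\theta)>0,\qquad m(\theta)=1/\mathsf Ee^{\theta Z},\qquad 1-m(\theta)\le\theta X.$$

PROOF. We use induction on the history. The claims are immediate for an input.

For an aggregate, the first two claims follow from independence. The $m_r$ all lie in $(0,1]$ if $\theta\ge0$, and all lie in $[1,\infty)$ if $\theta\le0$. In both cases $1-\prod m_r\le\sum(1-m_r)$, which gives the third.

A survivor with $p=1$ changes nothing. For $p<1$, the new value $\tilde m$ satisfies
$$1-\tilde m=(1-m)/p\le\theta X/p<1.$$
Hence $\tilde m>0$, which means $m>1-p$. The new moment generating function is therefore
$$\sum_{n\ge1}p(1-p)^{n-1}m^{-n}=\frac p{m-1+p}=\frac1{\tilde m}.\qquad\square$$

Let $Q_\theta$ be the law with density $e^{\theta Z-\Lambda(\theta)}$ relative to the law of $Z$. The first three cumulants of $Z$ under $Q_\theta$ are $\Lambda'(\theta)$, $\Lambda''(\theta)$ and $\Lambda'''(\theta)$.

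**LEMMA 2.** *For a $T$-bounded history:*

*(i) on $(-\infty,1/T)$, we have $0\le\Lambda''\le(\Lambda')^2$ and $0\le\Lambda'''\le2\Lambda'\Lambda''$; in particular $V\le X^2$;*

*(ii) the function $(1-\theta T)^2\Lambda''(\theta)$ is nonincreasing on $[0,1/T)$.*

PROOF. (i) First take $\theta=0$, and let $\kappa$ be the third cumulant. We prove $V\le X^2$ and $0\le\kappa\le2XV$ by induction. They hold for inputs and are preserved by addition. For a survivor, with $q=1-p$, the cumulants of a geometric sum are
$$\tilde X=\frac Xp,\qquad\tilde V=\frac Vp+\frac{qX^2}{p^2},\qquad\tilde\kappa=\frac\kappa p+\frac{3qXV}{p^2}+\frac{q(1+q)X^3}{p^3}.$$
Thus $\tilde\kappa\ge0$, and
$$\tilde X^2-\tilde V=\frac{X^2-V}p\ge0,\qquad2\tilde X\tilde V-\tilde\kappa=\frac{2XV-\kappa}p+\frac{qX(X^2-V)}{p^2}\ge0.$$

For general $\theta$, observe that $Q_\theta$ is itself a reconstruction law. Tilting an independent sum tilts its terms. Tilting a geometric sum tilts its terms and replaces $q$ by $q/m(\theta)$, where $m$ belongs to the record before sampling. This is less than 1 by Lemma 1. The case $\theta=0$, applied to the modified history, proves (i).

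(ii) Trace back from the final record, stopping at each input and at each survivor with $p<1$. This gives a decomposition into independent terms,
$$Z=w_0+\sum_{r\in\mathcal S}Z_r,\qquad w_0\ge0,\quad 0<X_r\le T,\tag{9}$$
where $w_0$ is constant and terms of weight zero are omitted.

By (i), $(1/\Lambda_r')'\ge-1$. Hence $\Lambda_r'(\theta)\le T/(1-\theta T)$ for $0\le\theta<1/T$. Applying (i) to each term and summing gives
$$\Lambda'''(\theta)\le\frac{2T}{1-\theta T}\,\Lambda''(\theta),$$
which is (ii). □

PROOF OF THEOREM 2. By (9), $V\le\sum_{\mathcal S}X_r^2\le TX$. Since $\Lambda''$ is nondecreasing and $\Lambda''(0)=V$, Taylor's formula gives (3) and the left side of (4).

Lemma 2(ii) gives $\Lambda''(\theta)\le V/(1-\theta T)^2$ for $0\le\theta<1/T$. Integrating twice,
$$\Lambda(\theta)-\theta X\le V\sum_{j\ge2}\frac{\theta^jT^{j-2}}j\le\frac{\theta^2V}{2(1-\theta T)}.$$

For (5), Lemma 1 and Bernoulli's inequality give $m_r\ge1-\theta X_r\ge(1-\theta T)^{X_r/T}$ for $r\in\mathcal S$. Also $e^{-\theta w_0}\ge(1-\theta T)^{w_0/T}$. Multiply these inequalities. □

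### 7.2 The Supermartingale

PROOF OF THEOREM 1. Finiteness is Lemma 1. Condition on $\mathcal F_t$. If $\theta T_t\ge1$, the process stays at zero, so assume $\theta T_t<1$. Then
$$M_t=e^{\theta\bar X_t}\prod_rm_r(\theta),$$
where the product is over the records present. Inputs and aggregations leave this expression unchanged.

Consider a stage on $R$. Put $h_r=1-m_r(\theta)$. By Lemma 1, $h_r<1$ and $h_r\le\theta X_r$. Moreover $h_r\le0$ if $\theta\le0$, and $h_r\ge0$ if $\theta\geq0$. Let $I_r$ indicate that $r$ is kept. The stage replaces the factor $1-h_r$ by $1-h_rI_r/p_r$. It therefore suffices to prove
$$\mathsf E\Big[\mathbf 1\{\theta T_{t+1}<1\}\prod_{r\in R}\Big(1-\frac{h_rI_r}{p_r}\Big)\Big]\le\prod_{r\in R}(1-h_r).\tag{10}$$
On the event $\theta T_{t+1}<1$ we have
$$h_r<p_r\quad\text{for all }r\in R,\tag{11}$$
since either $p_r=1$, or $h_r\le\theta X_r<p_r$ by (2).

*Selection stage.* Here the $p_r$ are fixed. If (11) fails, the left side of (10) is zero. Otherwise the product is nonnegative, and we may drop the indicator.

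For $\theta\le0$, the product is a multilinear polynomial in the $I_r$ with nonnegative coefficients. The first inequality of (1) bounds its expectation by $\prod(1-h_r)$.

For $\theta>0$, write each factor as
$$(1-h_r/p_r)+(h_r/p_r)(1-I_r).$$
The product is now a multilinear polynomial in the $1-I_r$ with nonnegative coefficients. The second inequality of (1) gives the same bound.

*Order stage.* The processes $\mathbf 1\{\alpha_r<p_r(z)\}/p_r(z)$ are independent right-continuous martingales in $z$, bounded on compact intervals. Hence
$$P(z)=\prod_{r\in R}\Big(1-\frac{h_r\mathbf 1\{\alpha_r<p_r(z)\}}{p_r(z)}\Big)$$
is a martingale, with $P(0)=\prod(1-h_r)$. Let
$$z_\theta=\sup\{z:\ h_r\le p_r(z)\text{ for all }r\in R\},$$
which is $\mathcal F_t$-measurable and may be infinite. The martingale $P(\min\{z,z_\theta\})$ is nonnegative. By (11), $\zeta\le z_\theta$ on the event $\theta T_{t+1}<1$. Optional stopping now bounds the left side of (10) by
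$$\mathsf EP(\min\{\zeta,z_\theta\})\le P(0).\qquad\square$$

### 7.3 Comparing the Limits with the Barrier

Fix a summary. For $v>0$, define the limits without a grid:
$$L(v)=\sup_{b>0}\{-b\Lambda(-1/b)-vb\},\qquad U(v)=\inf_{b>T}\{b\Lambda(1/b)+vb\}.$$
Jensen's inequality and (3)–(4) give
$$X-\sqrt{2vV}\le L(v)\le X,\qquad\max\{\sqrt{2vV},\,vT\}\le U(v)-X\le\sqrt{2vV}+vT.\tag{12}$$
We also use the function
$$H(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta s\Lambda''(s)\,ds.$$

**LEMMA 3.** $X_+\le U(\eta u(T))$ *and* $X_-\ge L(\eta u(\sigma))-u(\sigma)\sigma$.

PROOF. Let $u=u(T)$, and note that $u>1/2$. The derivative of $b\Lambda(1/b)+\eta ub$ is $\eta u-H(1/b)$. By Lemma 2(ii), $H(1/b)\le V/(2(b-T)^2)$. The infimum defining $U(\eta u)$ can therefore be restricted to $b\le T+\sqrt V$. When $V=0$, we have $\Lambda(\theta)=\theta X$ and take $b=T$.

For such $b$, let $j$ be least with $b_j>b$. Then $b_j\le\eta b$ and $u_j\le u$. By convexity, $b\Lambda(1/b)$ is nonincreasing in $b$. Hence
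$$X_+\le b_j\Lambda(1/b_j)+u_jb_j\le b\Lambda(1/b)+\eta ub.$$

For the lower limit, let $u=u(\sigma)$. The derivative of $-b\Lambda(-1/b)-\eta ub$ is $H(-1/b)-\eta u$, and $H(-1/b)\le V/(2b^2)$. So we may restrict to $b\le\sqrt V$, letting $b\downarrow0$ if $V=0$. The least $j$ with $b_j>b$ has $b_j\le\eta b+\sigma$ and $u_j\le u$. Since $-b\Lambda(-1/b)$ is nondecreasing in $b$, the claim follows. □

Lemma 3 and (12) prove (8), which completes Theorem 3. It remains to show that the Chernoff bounds for $Z$ are nearly tight, uniformly over all summaries.

**LEMMA 4.** *For every summary and every $v>0$, both $\Pr[Z\le L(v)]$ and $\Pr[Z+T\xi\ge U(v)]$ are at least*
$$\tfrac12\exp\big(-v-4\sqrt{2v+4}-8\big).$$

PROOF. Put $Y=\theta Z-\Lambda(\theta)$. Under $Q_\theta$, it has mean $H(\theta)$ and variance $\theta^2\Lambda''(\theta)$.

*Lower tail.* For $\theta<0$, monotonicity of $\Lambda''$ gives $\theta^2\Lambda''(\theta)\le2H(\theta)$. Define $h$ by $\sqrt h=1+\sqrt{1+v}$, so that $h-2\sqrt h=v$.

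Let $z_0$ be the least value of $Z$. It has positive probability, since all the geometric variables may equal 1. Letting $b\downarrow0$ shows that $L(v)\ge z_0$. If $\Pr[Z=z_0]\ge e^{-h}$, we are done, because $h=v+2+2\sqrt{1+v}$.

Otherwise, bounded convergence shows that $H(\theta)\to-\ln\Pr[Z=z_0]>h$ as $\theta\to-\infty$. Choose $\theta<0$ with $H(\theta)=h$. By Chebyshev's inequality, the event $|Y-h|\le2\sqrt h$ has $Q_\theta$-probability at least $1/2$. On this event $Y\ge v$, which implies $Z\le L(v)$. Changing measure back,
$$\Pr[Z\le L(v)]\ge\tfrac12e^{-h-2\sqrt h}=\tfrac12\exp\big(-v-4-4\sqrt{1+v}\big).$$

*Upper tail.* If $V=0$, then $U(v)=X+vT$ and the probability is $e^{-v}$. Assume $V>0$, and write $x=\theta T\in(0,1)$. By Lemma 2(ii),
$$H(\theta)\ge(1-x)^2\Lambda''(\theta)\int_0^\theta\frac{s\,ds}{(1-sT)^2}\ge\tfrac12(1-x)\,\theta^2\Lambda''(\theta).$$
The last step follows by expanding the integrand in a power series. Put $d=2\sqrt{H/(1-x)}$. The event $\mathcal A=\{|Y-H|\le d\}$ then has $Q_\theta$-probability at least $1/2$.

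Since $U(v)\le(\Lambda(\theta)+v)/\theta$, we have
$$\Pr[Z+T\xi\ge U(v)]\ge\Pr[Y+x\xi\ge v]=e^{-v}\,\mathsf E_{Q_\theta}e^{-D},$$
where
$$D=(Y-v)_++\frac{1-x}x\,(v-Y)_+.$$
It suffices to choose $x$ so that $D\le8+4\sqrt{2v+4}$ on $\mathcal A$. There are three cases, according to the values of $H$ and $d$ at $x=1/2$.

(a) If $H-d\ge v$ there, continuity gives $x\le1/2$ with $H-d=v$. On $\mathcal A$ we have $v\le Y\le v+2d$, so $D\le2d$.

(b) If $|H-v|\le d$ there, keep $x=1/2$. On $\mathcal A$ we have $D=|Y-v|\le2d$.

In both cases $d\le2\sqrt{2H}$ and $H-2\sqrt{2H}\le v$. Hence $\sqrt H\le\sqrt2+\sqrt{v+2}$, and $2d\le8+4\sqrt{2v+4}$.

(c) If $H+d<v$ there, choose $x>1/2$ with $H+d=v$. This is possible because $d\to\infty$ as $x\to1$. On $\mathcal A$ we have $v-2d\le Y\le v$, so
$$D\le2d\,\frac{1-x}x=\frac{4\sqrt{H(1-x)}}x\le4\sqrt{2v}.\qquad\square$$

PROOF OF THEOREM 5. Put $v=\eta u$. The level $\varepsilon'$ is strictly smaller than the bound in Lemma 4. Theorem 4 therefore forces
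$$A_-\le L(v),\qquad A_+\ge U(v).$$
Since $u(\sigma)\le u$ and $L$ is nonincreasing, Lemma 3 gives $X_+\le A_+$ and $X_-\ge A_--u\sigma$.

Finally, (12) gives $A_+-A_-\ge\max\{\sqrt{2vV},\,vT\}$. As $\sigma\le T$, the closed-form interval has length at most $2\sqrt{2vV}+2vT$, which is at most $4(A_+-A_-)$. □
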